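\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\rd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{The best approximation of the Student distribution\\
by quadratic polynomials in normal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the Student distribution with a large number $\nu$ of degrees of freedom can be approximated by the law of a polynomial of degree at most two in $m$ independent standard normal variables.
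For $m$ up to a small multiple of $\nu^{1/3}$, the smallest maximal error between the survival functions lies between $(cm/\nu)^m$ and $(Cm/\nu)^m$, and we find its exact asymptotic constant for every fixed $m$.
The improvement stops when $m$ is of order $\nu^{1/3}$: with no limit on the number of variables, the logarithm of the smallest error is of exact order $-\nu^{1/3}\log\nu$.
The same estimates follow for the significance levels of the associated percentage points.
\end{abstract}

\section{Introduction}

Let $T$ be a Student variable with $\nu>2$ degrees of freedom. Its density and survival function are
\[
f_\nu(x)=\frac{\Gamma(\frac{\nu+1}{2})}{\sqrt{\nu\pi}\,\Gamma(\frac{\nu}{2})}\Big(1+\frac{x^2}{\nu}\Big)^{-\frac{\nu+1}{2}},
\qquad S_\nu(a)=\int_a^\infty f_\nu(x)\rd x,
\]
its mean is $0$, and its variance is $v:=\nu/(\nu-2)$. We write $\phi$ and $\Psi$ for the standard normal density and survival function.

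The maximal error of the approximation $S_\nu\approx\Psi$ is asymptotic to $0.158\ldots/\nu$; see \citet{Pinelis} and \citet{Shafiei}.
\citet{Ouimet} lowers the constant to $0.1376\ldots$ by matching the variance. He then corrects the argument of $\Psi$ by polynomials of degrees $3$, $5$ and $7$, for precisions up to $\OO(\nu^{-4})$.
Expansions of this kind go back to \citet{Fisher} and \citet{Hotelling}.
Each new power of $\nu$ costs two more degrees, and the result need not be a survival function.
For instance, the order~1 approximation of \citet{Ouimet} tends to $1$ as $a\to+\infty$, so its error bound has to be read in the bulk.

We ask how far the variance-matched approximation can be refined when the degree is held at two and the number of normal variables grows.
Let $Z_1,Z_2,\dots$ be independent standard normal variables. Let $\QQ_m$ be the set of real polynomials of degree at most two in $Z_1,\dots,Z_m$, and let $\QQ_\infty:=\bigcup_m\QQ_m$. Define
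\[
D(W):=\sup_{a\in\R}|S_\nu(a)-\PP(W>a)|,\qquad E_m:=\inf_{W\in\QQ_m}D(W),\quad 1\le m\le\infty .
\]
These approximations are true distributions, namely the generalized chi-square laws.
They include the order~0 approximation of \citet{Ouimet}, which is $W=\sqrt v\,Z_1$. They also include every random correction $\EE\,\Psi((a-\xi)/s)$ of the argument of $\Psi$ with $\xi\in\QQ_\infty$ and $s>0$.

Our first goal (Lemma~\ref{lem:spectral}) is to encode $T$ and each $W\in\QQ_\infty$ by a positive measure on the line, and to estimate the measure that belongs to $T$.

Our second goal (Theorem~\ref{thm:orders}) is to show that each additional variable gains exactly one power of $\nu$ as $\nu\to\infty$, and to find the best constant for every fixed $m$.
In particular, four variables are necessary and sufficient for the precision $\OO(\nu^{-4})$.

Our third goal (Theorem~\ref{thm:limit}) is to find where this progression ends. Together, the two theorems give, for large $\nu$ and all $1\le m\le\infty$,
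\begin{equation}\label{eq:summary}
c\min(m,\nu^{1/3})\log\nu\le\log(1/E_m)\le C\min(m,\nu^{1/3})\log\nu .
\end{equation}
The closest earlier result on $E_\infty$ that we know is qualitative.
The limit laws of $\QQ_\infty$ were described by \citet{Sevastyanov}; see \citet{Herry} for higher degrees. They have moments of all orders, so $E_\infty>0$.
We are not aware of an earlier rate for $E_\infty$, or of the order of $E_m$ for any $m\ge2$.
Our lower bounds concern degree two only, and we do not identify the constants in \eqref{eq:summary}.

\begin{notation}
The letters $c,C$ denote positive universal constants that may change from line to line, and $\nu$ is always larger than a universal constant $\nu_0$.
For a polynomial $p$, we set $\|p\|:=\max_{[-1,1]}|p|$.
We also set $w(y):=(1-y^2)^{3/2}$ on $[-1,1]$.
The variables $t$ and $u$ are always related by $u=2t/\sqrt\nu$.
\end{notation}

\section{Quadratic approximations to the Student distribution}

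After a rotation of $(Z_1,\dots,Z_m)$, every $W\in\QQ_m$ takes the form
\begin{equation}\label{eq:form}
W=\EE W+\frac{2}{\sqrt\nu}\sum_{j=1}^m\Big\{b_jZ_j+\frac{\lambda_j}{2}(Z_j^2-1)\Big\},\qquad b_j,\lambda_j\in\R .
\end{equation}
Let $N_\lambda(y)$ be the number of indices $j$ for which $y$ lies strictly between $0$ and $\lambda_j$, and put
\[
\sigma_W:=\sum_{j=1}^m b_j^2\,\delta_{\lambda_j}+|y|N_\lambda(y)\rd y,
\]
where $\delta_x$ is the unit mass at $x$. We begin by finding the corresponding measure for $T$.

\begin{lemma}[Spectral representation]\label{lem:spectral}
There is a positive even function $\rho$ with the following properties. Set
\[
\Theta(y):=\int_y^\infty\frac{\rho(r)}{r^2}\rd r\quad(y>0),\qquad \sigma_T:=|y|\,\Theta(|y|)\rd y .
\]
If $V=T$ or $V\in\QQ_\infty$, then $\sigma_V(\R)=\nu\VV(V)/4$ and $\varphi_V(t):=\EE e^{itV}=e^{\ell_V(t)}$, where
\begin{equation}\label{eq:rep}
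\ell_V(t)=it\,\EE V-\frac{u^2}{2}\int_\R\frac{\rd\sigma_V(y)}{1-iuy}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\rho(y)\ge\rho_0(y):=\frac{\nu}{\pi}\sqrt{(1-y^2)_+}$, $\ \int_\R(\rho-\rho_0)\le2$, and
$\displaystyle \ell_T'(t)=-\frac{2t}{\nu}\int_\R\frac{\rho(y)\rd y}{1-iuy}$;
\item[(b)] $c_1\nu w(y)\le y\,\Theta(y)\le C_1(\nu w(y)+1)$ for $0<y\le1$, with universal $0<c_1\le C_1$;
\item[(c)] $\Theta(\cosh x)\le\exp\{-\frac{\nu}{2}(x-\tanh x)\}$ for $x\ge0$;
\item[(d)] $\liminf_{\nu\to\infty}\Theta(\cosh(\gamma\nu^{-1/3}))>0$ for every fixed $\gamma>0$.
\end{enumerate}
\end{lemma}

For $T$, formula \eqref{eq:rep} restates the identity that \citet{Grosswald} used to prove infinite divisibility; see also \citet{Ismail}.
Gaussian quadrature of such measures is a known way to build approximating gamma convolutions; see \citet{Furman} and \citet{Clark}.
In those works the shape parameters are free.
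Here each square in \eqref{eq:form} has shape $1/2$, so each atom of $\sigma_W$ comes with a fixed continuous part.
This constraint resembles the one in equal-weight quadrature, whose study began with Bernstein. The two test polynomials in Lemma~\ref{lem:edge} below are of the kind used in that subject; see \citet{Gilboa}.
We also use the first-order differential equation satisfied by $\varphi_W$, as \citet{Arras} do in Stein's method.

To state the best constants, let $s_{2j}:=\binom{2j}{j}/(j+1)^2$ and $s_{2j+1}:=0$, and define
\[
h_m:=\frac{\det(s_{i+j})_{i,j=0}^{m}}{\det(s_{i+j})_{i,j=0}^{m-1}},
\qquad\text{so that}\quad h_1=\frac12,\quad h_2=\frac5{12},\quad h_3=\frac{13}{36},\quad h_4=\frac{61}{180}.
\]

\begin{theorem}[Survival function approximations with $m$ variables]\label{thm:orders}
There is a universal $c_0\in(0,1]$ such that, for $\nu\ge\nu_0$ and $1\le m\le c_0\nu^{1/3}$,
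\begin{equation}\label{eq:orders}
\Big(\frac{cm}{\nu}\Big)^m\le E_m\le\Big(\frac{Cm}{\nu}\Big)^m .
\end{equation}
The upper bound is achieved by some $W\in\QQ_m$ with the same first $2m+1$ moments as $T$.
For every fixed $m\ge1$,
\begin{equation}\label{eq:constant}
\lim_{\nu\to\infty}\nu^mE_m=\frac{h_m}{2}\,\min_P\,\max_{a\in\R}|P(a)|\phi(a),
\end{equation}
where $P$ ranges over the real monic polynomials of degree $2m+1$.
\end{theorem}

The proof shows that the moment-matching variable has the constant obtained by taking $P=\He_{2m+1}$, the monic Hermite polynomial.
For $m=1$, this is the constant $0.1376\ldots$ of \citet{Ouimet}, while the minimum in \eqref{eq:constant} gives about $0.064$.
For $m=2$, an explicit variable with five matching moments and error $\OO(\nu^{-2})$ is
\[
W=\sqrt v\,Z_1\big(\sqrt{\theta}+\sqrt{1-\theta}\,Z_2\big),\qquad \theta=\sqrt{\frac{\nu-5}{\nu-4}} .
\]

The next result shows that the order $\nu^{1/3}$ in the range of Theorem~\ref{thm:orders} cannot be increased.

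\begin{theorem}[Arbitrarily many variables]\label{thm:limit}
For $\nu\ge\nu_0$,
\begin{equation}\label{eq:limit}
\exp(-C\nu^{1/3}\log\nu)\le E_\infty\le\exp(-c\nu^{1/3}\log\nu).
\end{equation}
The same bounds hold if $D(W)$ is replaced by the total variation distance between $W$ and $T$.
The largest $k$ for which some $W\in\QQ_\infty$ has the same first $k$ moments as $T$ lies between $c\nu^{1/3}$ and $C\nu^{1/3}$.
\end{theorem}

Since $T$ has finite moments of every order below $\nu$, the obstruction appears long before its moments diverge.
Finally, we transfer the bounds to percentage points.

\begin{corollary}[Percentage point approximations]\label{cor:points}
For a nonconstant $W\in\QQ_\infty$ and $\alpha\in(0,1)$, let $x_\alpha(W)$ solve $\PP(W>x_\alpha(W))=\alpha$. For $\nu\ge\nu_0$ and $1\le m\le\infty$,
\[
\inf_{\substack{W\in\QQ_m\\ \text{nonconstant}}}\ \sup_{0<\alpha<1}\big|S_\nu(x_\alpha(W))-\alpha\big|=E_m .
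\]
Hence Theorems~\ref{thm:orders} and~\ref{thm:limit} also give the best uniform error in the level of a one-sided $t$-test that uses these critical values.
\end{corollary}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
For $W$ as in \eqref{eq:form}, a Gaussian integration gives
\begin{equation}\label{eq:ellW}
\ell_W(t)=it\,\EE W-\frac12\sum_{j=1}^m\Big\{\frac{u^2b_j^2}{1-iu\lambda_j}+\log(1-iu\lambda_j)+iu\lambda_j\Big\}.
\end{equation}
This is \eqref{eq:rep}, because $\log(1-iu\lambda)+iu\lambda=u^2\int_0^\lambda y(1-iuy)^{-1}\rd y$.

Let $\mu=\nu/2$. Write the Bessel functions as $J_\mu=M\sin\vartheta$ and $Y_\mu=-M\cos\vartheta$, with $M>0$, $\vartheta$ continuous and $\vartheta(0+)=0$.
Their Wronskian gives $\vartheta'(s)=2/(\pi sM(s)^2)$.
By \citet[\S13.74]{Watson}, $M$ is decreasing and
\begin{equation}\label{eq:watson}
\sqrt{(1-\mu^2/s^2)_+}\le\vartheta'(s)\le1,\qquad s>0 .
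\end{equation}
The characteristic function of $T$ is proportional to $z^\mu K_\mu(z)$, where $z=\sqrt\nu|t|=\mu|u|$. The identity of \citet{Grosswald} states that
\[
-\frac{\mathrm{d}}{\mathrm{d}z}\log\big(z^\mu K_\mu(z)\big)=\frac{K_{\mu-1}(z)}{K_\mu(z)}=\frac4{\pi^2}\int_0^\infty\frac{z}{z^2+s^2}\,\frac{\rd s}{sM(s)^2}.
\]
Set $\rho(y)=\frac\nu\pi\vartheta'(\mu/|y|)$ and $\rho(0)=\nu/\pi$, so that $\Theta(y)=\frac2\pi\vartheta(\mu/y)$.
Integration in $z$, the substitution $s=\mu/y$ and Fubini's theorem yield
\[
\ell_T(t)=-\frac12\int_0^\infty\log(1+u^2y^2)\frac{\rho(y)}{y^2}\rd y=-u^2\int_0^\infty\frac{y\,\Theta(y)}{1+u^2y^2}\rd y .
\]
This proves \eqref{eq:rep} and the formula for $\ell_T'$. Dividing \eqref{eq:rep} by $t^2$, taking real parts and letting $t\to0$ gives the mass of $\sigma_V$.
By \eqref{eq:watson}, $\rho_0\le\rho\le\nu/\pi$. Also $\int\rho=2\sigma_T(\R)=\nu v/2$, so $\int(\rho-\rho_0)=v\le2$. This proves (a).

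For the lower bound in (b), integrate $\rho_0(r)/r^2$ over $[y,2y/(1+y)]$. On this interval $1-r\ge(1-y)/2$, and the integral of $r^{-2}$ is $(1-y)/(2y)$.
For the upper bound, use $y\Theta(y)\le\nu/\pi$ when $y\le1/2$, and $\Theta(y)\le4\int_y^1\rho_0+4$ when $y\ge1/2$.

On $(0,\mu]$, the functions $J_\mu$, $J_\mu'$ and $-Y_\mu$ are positive \citep[10.21.3]{DLMF}, so $0<\vartheta<\pi/2$ there.
The function $g(s)=sJ_\mu'(s)/J_\mu(s)$ decreases on this interval, by the product formula for $J_\mu$ \citep[10.21.15]{DLMF}.
Bessel's equation reads $sg'=\mu^2-s^2-g^2$, so $g(s)\ge\sqrt{\mu^2-s^2}$. For $s=\mu/\cosh x$, we get
\[
\frac2\pi\vartheta(s)\le\sin\vartheta(s)\le\frac{J_\mu(s)}{M(\mu)}\le\frac{J_\mu(s)}{J_\mu(\mu)}
\le\exp\Big(-\int_s^\mu\frac{\sqrt{\mu^2-r^2}}{r}\rd r\Big)=e^{-\mu(x-\tanh x)},
\]
which is (c).
For fixed $a>0$, the Airy approximation \citep[10.19.8]{DLMF} gives
\[
\tan\vartheta(\mu-a\mu^{1/3})\longrightarrow\mathrm{Ai}(2^{1/3}a)/\mathrm{Bi}(2^{1/3}a)>0 .
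\]
Since $\mu/\cosh(\gamma\nu^{-1/3})\ge\mu-\gamma^2\mu^{1/3}$ and $\vartheta$ increases, (d) follows.
\end{proof}

We collect some inequalities for a polynomial $p$ of degree at most $n$, where $n\ge1$. Bernstein's bound $|p(z)|\le\|p\|\max_\pm|z\pm\sqrt{z^2-1}|^n$ gives
\begin{equation}\label{eq:growth}
|p(\pm\cosh x)|\le e^{nx}\|p\|\quad(x\ge0),\qquad |p(z)|\le(3|z|)^n\|p\|\quad(z\in\mathbb{C},\ |z|\ge1).
\end{equation}
By Markov's inequality $\|p'\|\le n^2\|p\|$, we have $|p|\ge\|p\|/2$ on a subinterval of $[-1,1]$ of length $1/(2n^2)$. This gives the first inequality in
\begin{equation}\label{eq:markov}
\|p\|\le4n^2\int_{-1}^1|p|,\qquad \int_{-1}^1|p|\le Cn^3\int_{-1}^1|p|\,w .
\end{equation}
The second follows, because the set $\{1-|y|\le(4n)^{-2}\}$ carries at most half of $\int_{-1}^1|p|$.
Next, $x-\tanh x\ge c\min(x^3,x)$, so Lemma~\ref{lem:spectral}(c) and \eqref{eq:growth} give, for $n\le8\nu^{1/3}$,
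\begin{equation}\label{eq:tail}
\int_{|y|>1}|p|\rd\sigma_T\le2\|p\|\int_0^\infty x\,e^{(n+2)x-c\nu\min(x^3,x)}\rd x\le C\nu^{-2/3}\|p\| .
\end{equation}
Lemma~\ref{lem:spectral}(c) also shows that $\sigma_T$ has finite moments up to order $\nu/4$.
Expanding \eqref{eq:rep}, we find that the cumulants of $V$ are
\begin{equation}\label{eq:cumulants}
\kappa_k(V)=\frac{k!}{2}\Big(\frac{2}{\sqrt\nu}\Big)^k\int y^{k-2}\rd\sigma_V,\qquad 2\le k\le\nu/4,
\end{equation}
and that, for $m\le\nu^{1/3}$,
\begin{equation}\label{eq:taylor}
\ell_V(t)=\sum_{k=1}^{2m+1}\kappa_k(V)\frac{(it)^k}{k!}+\frac{(iu)^{2m+2}}{2}\int\frac{y^{2m}\rd\sigma_V(y)}{1-iuy}.
\end{equation}

We will also use Esseen's inequality \citep[Chapter~V]{Petrov}. If $F$ is a distribution function and $G$ is a differentiable function of bounded variation with the same limits at $\pm\infty$, then their Fourier--Stieltjes transforms satisfy
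\begin{equation}\label{eq:esseen}
\sup|F-G|\le C\int_{-R}^R|\widehat F(t)-\widehat G(t)|\frac{\rd t}{|t|}+\frac{C\sup|G'|}{R},\qquad R>0 .
\end{equation}
From now on, $\Delta:=\varphi_W-\varphi_T$.

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
\emph{Step 1: matching the moments.}
Let $a_0=c_1/(18C_1)$, and let $\mathcal K\subset\R^m$ be the nonempty box defined by
\[
-1+a_0\Big(\frac{m+1-j}{m}\Big)^2\le\lambda_j\le1-a_0\Big(\frac jm\Big)^2,\qquad 1\le j\le m .
\]
For $\lambda\in\mathcal K$, the function $N_\lambda$ vanishes outside $(-1,1)$. Inside, it satisfies
\[
N_\lambda(y)\le m\sqrt{(1-|y|)/a_0}\le C(1+m^3w(y)).
\]
On polynomials of degree at most $2m-1$, define
\[
\LL_\lambda(p):=\int p\rd\sigma_T-\int p(y)|y|N_\lambda(y)\rd y,\qquad I(p):=\int_{-1}^1p\,w .
\]
Suppose that $p\ge0$ on $[-1,1]$. By \eqref{eq:markov}, \eqref{eq:tail} and $m\le\nu^{1/3}$, each of
\[
\int_{-1}^1p,\qquad\int_{|y|>1}|p|\rd\sigma_T,\qquad\int p(y)|y|N_\lambda(y)\rd y
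\]
is at most $Cm^3I(p)$. If $c_0$ is small enough, Lemma~\ref{lem:spectral}(b) therefore gives
\begin{equation}\label{eq:compare}
\tfrac12c_1\nu\,I(p)\le\LL_\lambda(p)\le2C_1\nu\,I(p).
\end{equation}

In particular, the form $\LL_\lambda(q^2)$ is positive definite on polynomials $q$ of degree less than $m$.
So $\LL_\lambda$ has a Gaussian quadrature rule: there are nodes $\xi_1>\dots>\xi_m$ and positive weights $b_j^2$ with
\[
\LL_\lambda(p)=\sum_{j=1}^mb_j^2\,p(\xi_j),\qquad\deg p\le2m-1 .
\]
The nodes are the eigenvalues of the form $\LL_\lambda(yq^2)$ relative to $\LL_\lambda(q^2)$, and they depend continuously on $\lambda$.
Let $x_1>\dots>x_m$ be the Gaussian nodes of $I$. They are the zeros of $U_{m+1}'$, where $U_n$ is the Chebyshev polynomial of the second kind. By Rolle's theorem, $x_j<\cos(j\pi/(m+2))$.
Apply \eqref{eq:compare} to $(1-y)q^2$ and to $q^2$. The min--max principle gives
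\[
1-\xi_j\ge\frac{c_1}{4C_1}(1-x_j)\ge\frac{c_1}{2C_1}\Big(\frac{j}{m+2}\Big)^2\ge a_0\Big(\frac jm\Big)^2 .
\]
In the same way, $1+\xi_{m+1-j}\ge a_0(j/m)^2$.
Thus $\lambda\mapsto\xi$ maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point $\lambda$.

Define $W$ by \eqref{eq:form}, with this $\lambda$, these $b_j$, and mean zero.
Then $\sigma_W$ and $\sigma_T$ have the same moments up to order $2m-1$. By \eqref{eq:cumulants}, the first $2m+1$ cumulants of $W$ and $T$ agree, and so do their first $2m+1$ moments.

\medskip
\emph{Step 2: the upper bound.}
Suppose that $\VV(W)\ge1/2$ and $\max_j|\lambda_j|\le\Lambda$, where $\Lambda\ge1$. Taking real parts in \eqref{eq:rep} and using Lemma~\ref{lem:spectral}(b), we get
\begin{equation}\label{eq:decay}
\max\big(|\varphi_W(t)|,\varphi_T(t)\big)\le\exp\{-c\Lambda^{-2}\min(t^2,\nu)\}.
\end{equation}
For the variable of Step~1, we can take $\Lambda=1$. By \eqref{eq:tail}, we also have $\int y^{2m}\rd(\sigma_W+\sigma_T)\le C\nu$.
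Hence \eqref{eq:taylor} gives $|\ell_W(t)-\ell_T(t)|\le(C/\nu)^m|t|^{2m+2}$.
Since $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, it follows that
\begin{equation}\label{eq:central}
\int_{|t|\le\sqrt\nu}\Big(1+\frac1{|t|}\Big)|\Delta(t)|\rd t
\le\Big(\frac C\nu\Big)^m\int_0^\infty(1+t)\,t^{2m+1}e^{-ct^2}\rd t\le\Big(\frac{Cm}{\nu}\Big)^m .
\end{equation}
Apply \eqref{eq:esseen} with $R=e^\nu$. By \eqref{eq:decay}, the terms not covered by \eqref{eq:central} contribute at most $C\nu e^{-c\nu}\le\nu^{-m}$. This proves the upper bound in \eqref{eq:orders}.

\medskip
\emph{Step 3: the lower bound.}
Let $W\in\QQ_m$ be arbitrary, with $D(W)\le10^{-3}$, and put $r=8\sqrt{m/\nu}\le1$. We prove that
\begin{equation}\label{eq:refined}
D(W)\ge\Big(\frac{cm}{\nu}\Big)^m\prod_{j=1}^m\Big(\frac{1+|\lambda_j|}{1+r|\lambda_j|}\Big)^2 .
\end{equation}
Every factor in the product is at least $1$, so this implies the lower bound in \eqref{eq:orders}.

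Hypercontractivity gives $\EE W^4\le81(\EE W^2)^2$ \citep[Chapter~5]{Janson}.
By the Paley--Zygmund inequality, $\PP(W^2\ge\EE W^2/2)\ge1/324$. Hence $\PP(T^2\ge\EE W^2/2)\ge10^{-3}$, and so $\EE W^2\le C$.
Differentiating \eqref{eq:rep} twice gives $\ell_V''(t)=-\frac4\nu\int(1-iuy)^{-3}\rd\sigma_V$. Therefore, for $V=W$ and $V=T$,
\begin{equation}\label{eq:derivatives}
|\ell_V''(t)|\le C,\qquad|\ell_V'(t)|\le C(1+|t|),\qquad\text{and also}\quad\varphi_T(t)\ge e^{-t^2}.
\end{equation}
Next, $\Delta(t)=it\int e^{ita}\{\PP(W>a)-S_\nu(a)\}\rd a$. Combine this with the inequality $\|\widehat f\|_{L^1}\le C(\|f\|_{L^2}+\|f'\|_{L^2})$ for the Fourier transform. For every $C^1$ function $g$ supported in $[-R,R]$, with $R\ge1$, we obtain
\begin{equation}\label{eq:test}
\Big|\int\Delta\,g\Big|\le CR^{3/2}D(W)\sup(|g|+|g'|).
\end{equation}

Set
\[
q(y)=\prod_{j=1}^m(y-\lambda_j),\qquad A(t)=\prod_{j=1}^m(1-iu\lambda_j)^2,\qquad B=A\,\ell_W' .
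\]
By \eqref{eq:ellW}, $B$ is a polynomial of degree at most $2m$. Since $A\varphi_W'=B\varphi_W$,
\begin{equation}\label{eq:ode}
A\ell_T'-B=(B\Delta-A\Delta')/\varphi_T .
\end{equation}
For $1<s<2$, let $\mathcal D_s$ denote the divided difference at the $2m+2$ points $t=\pm s\sqrt k$, $1\le k\le m+1$. It annihilates polynomials of degree at most $2m$.
Fix $y\ne0$ and put $\zeta=2iy/\sqrt\nu$, so that $iuy=\zeta t$.
The function $tA(t)/(1-\zeta t)$ differs by such a polynomial from $\zeta^{-1}A(\zeta^{-1})/(1-\zeta t)$. Moreover,
\[
A(\zeta^{-1})=\frac{q(y)^2}{y^{2m}},\qquad
\mathcal D_s\Big[\frac1{1-\zeta t}\Big]=\frac{\zeta^{2m+1}}{\prod_{k=1}^{m+1}(1+4s^2ky^2/\nu)} .
\]
The formula for $\ell_T'$ in Lemma~\ref{lem:spectral}(a) now yields
\[
(-1)^{m+1}\mathcal D_s[A\ell_T'-B]=\frac2\nu\Big(\frac4\nu\Big)^m\int_\R\frac{q(y)^2\rho(y)\rd y}{\prod_{k=1}^{m+1}(1+4s^2ky^2/\nu)} .
\]
The integrand is nonnegative. On $[-1,1]$, the denominator is at most $2$ and $\rho\ge\nu w/\pi$.
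By \eqref{eq:markov}, $\int_{-1}^1q^2w\ge cm^{-5}\|q\|^2$. By \eqref{eq:growth}, $\|q\|\ge3^{-m}|q(i)|\ge5^{-m}\prod_j(1+|\lambda_j|)$. Thus
\begin{equation}\label{eq:divided}
(-1)^{m+1}\mathcal D_s[A\ell_T'-B]\ge\Big(\frac c\nu\Big)^m\prod_{j=1}^m(1+|\lambda_j|)^2 .
\end{equation}

Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and put $\chi_m(s)=s^{-2m-1}\chi(s)$.
The explicit formula for a divided difference gives $\int\chi(s)\mathcal D_s[f]\rd s=\int Hf$, where
\[
H(t)=\operatorname{sgn}(t)\sum_{k=1}^{m+1}\frac{(-1)^{m+1-k}}{2\,k!\,(m+1-k)!}\,\chi_m\Big(\frac{|t|}{\sqrt k}\Big).
\]
The function $H$ is smooth and supported in $|t|\le3\sqrt m$, and $|H|+|H'|+|H''|\le C^m/m!$.
On that interval, Cauchy's estimates on unit discs bound $|A|$, $|A'|$ and $|A''|$ by $2\prod_j(1+r|\lambda_j|)^2$.
By \eqref{eq:ode} and an integration by parts,
\[
\int H\,(A\ell_T'-B)=\int\Delta\,g,\qquad g=\frac{HA\ell_W'}{\varphi_T}+\Big(\frac{HA}{\varphi_T}\Big)' .
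\]
By \eqref{eq:derivatives} and \eqref{eq:test}, the right-hand side has modulus at most $C^mD(W)\prod_j(1+r|\lambda_j|)^2/m!$.
Comparing with \eqref{eq:divided} and using $m!\ge(m/e)^m$ proves \eqref{eq:refined}.

\medskip
\emph{Step 4: an expansion for fixed $m$.}
In this step and the next, $m$ is fixed and the implied constants need not be universal.
Consider a sequence $\nu\to\infty$ and variables $W\in\QQ_m$ such that
\begin{equation}\label{eq:hyp}
\max_j|\lambda_j|=\OO(1),\qquad\nu^m\,\frac{\kappa_k(T)-\kappa_k(W)}{k!}\longrightarrow\beta_k\in\R\quad(1\le k\le2m+1).
\end{equation}
Put $\beta_{2m+2}=h_m/2$. We claim that, uniformly in $a$,
\begin{equation}\label{eq:expansion}
\nu^m\{S_\nu(a)-\PP(W>a)\}\longrightarrow G_\beta(a):=\phi(a)\sum_{k=1}^{2m+2}\beta_k\He_{k-1}(a).
\end{equation}

Let $\sigma_\infty$ be the probability measure on $[-1,1]$ with density $\frac4\pi|y|\int_{|y|}^1x^{-2}\sqrt{1-x^2}\rd x$. Its $k$th moment is $2^{-k}s_k$.
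By Lemma~\ref{lem:spectral}(a), $\sigma_T-\frac\nu4\sigma_\infty$ is a positive measure of mass at most $1$. With \eqref{eq:tail}, this shows that each moment of $\frac4\nu\sigma_T$ converges to that of $\sigma_\infty$.
By \eqref{eq:cumulants} and \eqref{eq:hyp}, the same holds for $\frac4\nu\sigma_W$ up to order $2m-1$.

The measures $\frac4\nu\sigma_W$ have uniformly bounded supports, and their continuous parts have mass $\OO(1/\nu)$.
Every weak limit point therefore has at most $m$ atoms, and so it is the $m$-point Gaussian rule of $\sigma_\infty$.
The error of that rule on $y^{2m}$ is the squared norm of the $m$th monic orthogonal polynomial, which is $4^{-m}h_m$. Hence
\[
\frac4\nu\int y^{2m}\rd(\sigma_T-\sigma_W)\longrightarrow4^{-m}h_m .
\]
By \eqref{eq:taylor} and \eqref{eq:decay}, $-\nu^m\Delta(t)$ converges pointwise to $e^{-t^2/2}\sum_{k=1}^{2m+2}\beta_k(it)^k$. On $|t|\le\sqrt\nu$, it is dominated by a multiple of $(|t|+|t|^{2m+2})e^{-c't^2}$ for some $c'>0$.
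The limit is the Fourier transform of $-G_\beta'$.
Apply \eqref{eq:esseen}, with $R=e^\nu$, to the distribution function of $W$ and to $1-S_\nu+\nu^{-m}G_\beta$. Dominated convergence and \eqref{eq:decay} give \eqref{eq:expansion}.

\medskip
\emph{Step 5: the best constant.}
As $\beta_1,\dots,\beta_{2m+1}$ vary, $G_\beta$ runs through the functions $\frac12h_mP\phi$ with $P$ monic of degree $2m+1$.
Every choice of these numbers occurs in \eqref{eq:hyp}. To see this, take $\EE W=-\beta_1\nu^{-m}$ in Step~1, and subtract
\[
2\beta_k(\sqrt\nu/2)^k\nu^{-m}=\OO(\sqrt\nu)
\]
from $\LL_\lambda(y^{k-2})$ for $2\le k\le2m+1$.
For $p\ge0$ on $[-1,1]$, this changes $\LL_\lambda(p)$ by $o(\nu)I(p)$. So \eqref{eq:compare} and the rest of Step~1 remain valid for large $\nu$.
Thus the upper limit of $\nu^mE_m$ is at most the right-hand side of \eqref{eq:constant}.

For the lower limit, it is enough to show that every sequence with $D(W)=\OO(\nu^{-m})$ has a subsequence satisfying \eqref{eq:hyp}.
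Since $r\to0$, inequality \eqref{eq:refined} shows that the $\lambda_j$ are bounded. Also $\EE W^2\le C$. By \eqref{eq:taylor}, on $[-1,1]$,
\[
\ell_W(t)-\ell_T(t)=p(t)+\OO(\nu^{-m}),\qquad p(t):=\sum_{k=1}^{2m+1}\{\kappa_k(W)-\kappa_k(T)\}\frac{(it)^k}{k!}.
\]
Both $W$ and $T$ converge in law to $Z_1$, so $\ell_W-\ell_T\to0$ uniformly on $[-1,1]$. Therefore $\Delta/\varphi_T=(1+o(1))(p+\OO(\nu^{-m}))$ there.
Apply \eqref{eq:test} with $g=(1-t^2)_+^2\,\overline{p}/\varphi_T$. Since all norms on polynomials of degree at most $2m+1$ are equivalent, we get $\|p\|^2=\OO(\nu^{-m})\|p\|$.
So the coefficients of $\nu^mp$ are bounded, and a subsequence satisfies \eqref{eq:hyp}. This proves \eqref{eq:constant}.
\end{proof}

The lower bound in Theorem~\ref{thm:limit} rests on one difference between the two measures.
The density of $\sigma_T$ fades out gradually beyond $\pm1$, on the scale $\nu^{-2/3}$. In that region, the density of the continuous part of $\sigma_W$ is either zero or at least $1$.
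Polynomials of degree $\OO(\nu^{1/3})$ detect this difference.

\begin{lemma}\label{lem:edge}
There is a universal $C_2$ with the following property. Let $n=\lceil C_2\nu^{1/3}\rceil$.
For every $W\in\QQ_\infty$, there is an even real polynomial $p$, with $\deg p\le2n$ and $\|p\|\le1$, such that
\[
\Big|\int p\,\omega\rd(\sigma_W-\sigma_T)\Big|\ge\nu^{-4/3}
\]
for every continuous $\omega:\R\to[0,1]$ with $\omega\ge1/2$ on $[-2,2]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Put $\eta=\nu^{-1/3}$. For an integer $k\ge1/\eta$, let $R_k=(U_{k-1}/k)^8$, so that
\[
R_k(\cos\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^8,\qquad R_k(\cosh x)=\Big(\frac{\sinh kx}{k\sinh x}\Big)^8 .
\]
This polynomial is even and nonnegative, it increases on $[1,\infty)$, and $\|R_k\|=R_k(1)=1$.
By Lemma~\ref{lem:spectral}(b), for $j=0,1$ and uniformly in $k\ge1/\eta$,
\begin{equation}\label{eq:bulk}
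\int_{-1}^1(1-y^2)^jR_k\rd\sigma_T\le C\int_0^{\pi/2}\theta^{2j+1}\min(1,\eta/\theta)^8(\nu\theta^3+1)\rd\theta\le C\eta^{2j+2}.
\end{equation}
For $k_1=\lceil1/\eta\rceil$, inequalities \eqref{eq:bulk} and \eqref{eq:tail} give $\int_\R R_{k_1}\rd\sigma_T\le C_3\eta^2$, with $C_3$ universal.
Fix $\gamma=2\sqrt{C_3+1}$ and put $L=\cosh(\gamma\eta)$. We may assume that $\cosh(3\gamma\eta)\le2$.

\emph{Case 1: $\max_j|\lambda_j|\ge L$.}
Then $\sigma_W$ dominates Lebesgue measure on $(1,L)$ or on $(-L,-1)$. For $p=R_{k_1}$,
\[
\int p\,\omega\rd(\sigma_W-\sigma_T)\ge\frac{L-1}{2}-C_3\eta^2\ge\Big(\frac{\gamma^2}{4}-C_3\Big)\eta^2=\eta^2\ge\nu^{-4/3}.
\]

\emph{Case 2: $\max_j|\lambda_j|<L$.}
Take $p=(y^2-L^2)R_k/4$ with $k=\lceil k_0/\eta\rceil$, where the constant $k_0\ge1$ is chosen below.
Then $\|p\|\le1$, and $\int p\,\omega\rd\sigma_W\le0$ because $\sigma_W$ is supported in $[-L,L]$.
We have $L^2-1\le C\eta^2$, and $\Theta\le1$ on $[1,\infty)$. With \eqref{eq:bulk}, this gives
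\[
\int_{-L}^L|p|\rd\sigma_T\le C\eta^4R_k(L).
\]
Outside $[-L,L]$, we have $p\ge0$.
The interval $[\cosh(2\gamma\eta),\cosh(3\gamma\eta)]$ has length at least $c\eta^2$. On it, $y^2-L^2\ge c\eta^2$, and $\Theta\ge c$ by Lemma~\ref{lem:spectral}(d) and the monotonicity of $\Theta$. On the same interval,
\[
R_k(y)\ge R_k(\cosh(2\gamma\eta))=R_k(L)\Big(\frac{\cosh(k\gamma\eta)}{L}\Big)^8\ge2^{-8}R_k(L)\cosh^8(k_0\gamma).
\]
Hence
\[
\int p\,\omega\rd\sigma_T\ge\eta^4R_k(L)\{c\cosh^8(k_0\gamma)-C\},
\]
where $c$ and $C$ do not depend on $k_0$. A large universal $k_0$ makes this at least $\eta^4=\nu^{-4/3}$.

In both cases $\deg p\le8k_0\nu^{1/3}+2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $W\in\QQ_\infty$, and take $n$ and $p$ from Lemma~\ref{lem:edge}.
The choice $\omega=1$ and \eqref{eq:cumulants} show that the first $2n+2$ moments of $W$ and $T$ cannot all agree.
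With Theorem~\ref{thm:orders}, this proves the statement about moments.

For the lower bound in \eqref{eq:limit}, put $\varepsilon=D(W)+\PP(|T|>\sqrt\nu)$, and suppose that $\varepsilon\le\nu^{-n-4}$.
Integration by parts on $(-\sqrt\nu,\sqrt\nu\,]$ gives $|\Delta(t)|\le C(1+|t|\sqrt\nu)\varepsilon$.
At the points $t_k=\sqrt k/2$, $1\le k\le n+1$, we have $\varphi_T(t_k)\ge e^{-t_k^2}\ge e^{-n}$. So
\[
|\varphi_W(t_k)/\varphi_T(t_k)-1|\le C\nu e^n\varepsilon\le1/2 .
\]
Taking the logarithm of $|\varphi_W(t_k)/\varphi_T(t_k)|$ and using \eqref{eq:rep}, we obtain
\begin{equation}\label{eq:samples}
\Big|\int\frac{\rd(\sigma_W-\sigma_T)(y)}{1+ky^2/\nu}\Big|\le C\nu^2e^n\varepsilon,\qquad1\le k\le n+1 .
\end{equation}
Let $\omega(y)=\prod_{k=1}^{n+1}(1+ky^2/\nu)^{-1}$. This function is admissible in Lemma~\ref{lem:edge}, because $n^2/\nu\to0$.
Since $p$ is even and of degree at most $2n$, partial fractions give
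\[
p(y)\,\omega(y)=\sum_{k=1}^{n+1}\frac{e_k}{1+ky^2/\nu},\qquad e_k=\frac{p(i\sqrt{\nu/k})}{\prod_{l\ne k}(1-l/k)} .
\]
By \eqref{eq:growth},
\[
\sum_{k=1}^{n+1}|e_k|\le\sum_{k=1}^{n+1}\frac{(9\nu/k)^n\,k^n}{(k-1)!\,(n+1-k)!}=\frac{(18\nu)^n}{n!}.
\]
Lemma~\ref{lem:edge} and \eqref{eq:samples} now imply
\[
\nu^{-4/3}\le C\,\frac{(18e)^n}{n!}\,\nu^{n+2}\varepsilon\le C\nu^{-2},
\]
which is false for large $\nu$. Therefore $\varepsilon>\nu^{-n-4}$.
The formula for $f_\nu$ gives $\PP(|T|>\sqrt\nu)\le C\sqrt\nu\,2^{-\nu/2}$, so $D(W)\ge\nu^{-n-4}/2$.
This proves the lower bound. It also holds for total variation, which dominates $D$.

It remains to prove the upper bound in total variation.
Let $m=\lfloor c_0\nu^{1/3}\rfloor$, let $W$ be the variable of Step~1, and set $W'=W+e^{-\sqrt\nu}Z_{m+1}$.
We have $|\varphi_{W'}-\varphi_W|\le t^2e^{-2\sqrt\nu}|\varphi_W|$. For $|t|\ge\sqrt\nu$, we also have
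\[
|\varphi_{W'}(t)|\le\exp\big(-c\nu-\tfrac12t^2e^{-2\sqrt\nu}\big),\qquad\varphi_T(t)\le\exp(-c\sqrt\nu\,|t|).
\]
The first bound comes from \eqref{eq:decay}. The second comes from Lemma~\ref{lem:spectral}(b), on restricting the real part of \eqref{eq:rep} to $|y|\le1/|u|$.
Together with \eqref{eq:decay} and \eqref{eq:central}, these bounds give
\[
\tau:=\int_\R|\varphi_{W'}-\varphi_T|\le\Big(\frac{Cm}{\nu}\Big)^m+Ce^{-2\sqrt\nu}\le\exp(-c\nu^{1/3}\log\nu).
\]
By Fourier inversion, the densities of $W'$ and $T$ differ by at most $\tau$.
By Chebyshev's inequality, their total variation distance is then at most $2R\tau+v/R^2$ for every $R>0$. The choice $R=\tau^{-1/3}$ completes the proof.
\end{proof}

Since $E_m$ is nonincreasing in $m$, the bounds \eqref{eq:orders} and \eqref{eq:limit} imply \eqref{eq:summary}.

\begin{proof}[Proof of Corollary~\ref{cor:points}]
A nonconstant $W$ has a continuous law whose support is an interval. As $\alpha$ varies, $x_\alpha(W)$ runs through the interior of that interval.
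On each half-line outside the interior, $|S_\nu(a)-\PP(W>a)|$ is largest at the end point.
Hence $\sup_\alpha|S_\nu(x_\alpha(W))-\alpha|=D(W)$.
A constant $W$ has $D(W)\ge1/2>E_1$, so excluding constants does not change the infimum.
\end{proof}

\end{document}
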